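# On Convergence of Block Coordinate Ascent with One-Step Generalized Rosen Updates: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Summary:** The BCA1SG algorithm of Wang, Ye and Cao computes semi-parametric maximum likelihood estimates under linear shape constraints. Their main theorem states that, when each call of its subroutine is run to the limit, finitely many calls produce a Karush-Kuhn-Tucker (KKT) point. Their argument invokes the Morse-Sard theorem for real-analytic functions. We give a short, self-contained proof, for Armijo backtracking with a capped step length, that uses only the mean value theorem and compactness. We keep their conditions of a compact superlevel set, a unique interior maximizer in the parametric block, uniformly conditioned scaling matrices, and isolated stationary points on the faces reached. Analyticity and concavity are replaced by continuity of one partial gradient. The proof also covers degenerate calls that leave the likelihood unchanged.

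**Key words:** active set method, finite termination, generalized Rosen algorithm, shape constraint

## 1. Introduction

Monotonicity or concavity of an unknown function is a common requirement in semi-parametric models. Once the function is represented by a step function or a spline, the requirement becomes a system of linear inequalities. Wang, Ye and Cao (2019a), henceforth WYC, proposed the BCA1SG algorithm for the resulting likelihood maximization. Its subroutine alternates an exact update of the parametric component with one generalized Rosen (GR) step in the non-parametric component (Rosen, 1960; Jamshidian, 2004). An outer loop releases constraints with negative multipliers.

WYC showed that the subroutine converges (their Theorem 1), identified the multipliers at the limit (Theorem 2), and concluded that the outer loop stops at a KKT point (Theorem 3). For the last and main result they assumed a real-analytic log-likelihood, so that the Morse-Sard theorem of Souček and Souček (1972) leaves only finitely many possible values at the outputs. They combined this with strict ascent from one output to the next.

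General convergence results do not give this theorem directly. Cassioli et al. (2013) and Bonettini et al. (2015) proved stationarity of limit points for inexact block methods, but did not treat a working set that is enlarged and released in this way. The active set theorem in Luenberger and Ye (2015, Section 12.3) assumes a unique nondegenerate solution for each working set.

In this paper, we derive all three results from one finite set. It consists of the points of the superlevel set that are optimal in the parametric block and critical along a given face. This set is compact, and an assumption already made by WYC says that it is discrete. Its finiteness forces the subroutine to converge, and it also limits the number of calls. The Morse-Sard theorem is therefore unnecessary, and so are analyticity and concavity.

The individual tools are classical. The mean value argument for the rule of Armijo (1966) is in Bertsekas (1999, Section 1.2). Convergence from vanishing steps and isolated cluster points is due to Ostrowski (1966); see also Moré and Sorensen (1983, Lemma 4.10) and, for the EM algorithm, Wu (1983). The calculation for releasing a constraint is standard in active set methods (Nocedal and Wright, 2006, Section 16.5). The plan of combining ascent with finitely many values is that of WYC. Our contribution is to obtain the finiteness from compactness alone and to handle calls without ascent. Every step is proved below. We have not seen the supplement of WYC, so comparisons refer to the argument described in their main text.

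Section 2 specifies the algorithm and Section 3 states the results. Section 4 gives an example and two extensions, and Section 5 concludes. The proofs of the results in Section 3 are in the Appendix.

## 2. Preliminaries

### 2.1 *The problem*

Let $A=(a_1,\dots,a_p)^T\in\mathbb R^{p\times m}$ have full row rank, and put $P=\{\Lambda:A\Lambda\ge b\}$. The problem is

$$
\text{maximize }\ \ell(\beta,\Lambda)\quad\text{subject to }\ \beta\in\Theta,\ \Lambda\in P, \tag{1}
$$

where $\ell$ is differentiable on an open set containing $\Theta\times P$. A feasible point $z$ of a maximization problem is *stationary* if $\nabla\ell(z)^T(z'-z)\le0$ for all feasible $z'$. A feasible $(\beta,\Lambda)$ with $\beta$ interior to $\Theta$ satisfies the *KKT conditions* for (1) if, for some $\lambda\ge0$,

$$
\nabla_\beta\ell=0,\qquad \nabla_\Lambda\ell+A^T\lambda=0,\qquad \lambda_i(a_i^T\Lambda-b_i)=0\quad(i=1,\dots,p).
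$$

Write $\operatorname{act}(\Lambda)=\{i:a_i^T\Lambda=b_i\}$. For an index set $\mathcal A$, let $A_{\mathcal A}$ and $b_{\mathcal A}$ consist of the corresponding rows, let $I_{\mathcal A}$ consist of the corresponding columns of the $p\times p$ identity, and let $V_{\mathcal A}=\operatorname{span}\{a_i:i\in\mathcal A\}$. For a vector $g$ and a symmetric positive definite matrix $W$, define

$$
\lambda=-I_{\mathcal A}(A_{\mathcal A}W^{-1}A_{\mathcal A}^T)^{-1}A_{\mathcal A}W^{-1}g,\qquad d=W^{-1}(g+A^T\lambda), \tag{2}
$$

with $\lambda=0$ if $\mathcal A$ is empty. These are the multiplier and the GR direction in equations (6) and (4) of WYC.

### 2.2 *The BCA1SG algorithm*

A *call* of the subroutine starts from a feasible $(\beta_0,\Lambda_0)$ and a working set $\mathcal A_0\subseteq\operatorname{act}(\Lambda_0)$. For $k=0,1,\dots$ it performs the following steps.

1. Set $\beta_{k+1}=\arg\max_{\beta\in\Theta}\ell(\beta,\Lambda_k)$ and $g_k=\nabla_\Lambda\ell(\beta_{k+1},\Lambda_k)$.
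2. Choose $W_k$, and compute $d_k$ from $(\mathcal A_k,W_k,g_k)$ by (2).
3. Find a step length $\rho_k$ by backtracking.
4. Set $\Lambda_{k+1}=\Lambda_k+\rho_kd_k$ and $\mathcal A_{k+1}=\operatorname{act}(\Lambda_{k+1})$.

WYC leave the details of step 3 to their supplement. We take it to be Armijo backtracking, in line with the arguments `max_stepsize`, `xi` and `contraction` of their software (Wang et al., 2019b). Fix $\xi,\tau\in(0,1)$ and $0<\underline s\le\bar s<\infty$. Choose any $s_k\in[\underline s,\bar s]$, and let $\alpha_k=\sup\{t\ge0:\Lambda_k+td_k\in P\}$. Then $\rho_k$ is the first of the numbers $t=\tau^j\min(s_k,\alpha_k)$, $j=0,1,\dots$, such that

$$
\ell(\beta_{k+1},\Lambda_k+td_k)\ge\ell(\beta_{k+1},\Lambda_k)+\xi t\,g_k^Td_k. \tag{3}
$$

Since $A_{\mathcal A_k}d_k=0$, we have $\mathcal A_k\subseteq\mathcal A_{k+1}$. The working sets are therefore eventually equal to a set $\tilde{\mathcal A}$, the *final set* of the call. As in the theory of WYC, the output is $\tilde{\mathcal A}$ together with the limit $(\tilde\beta,\tilde\Lambda)$ of the iterates, whose existence is part of Theorem 1.

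The outer loop computes $\tilde\lambda$ by (2) from $\tilde{\mathcal A}$, $\nabla_\Lambda\ell(\tilde\beta,\tilde\Lambda)$ and a positive definite $\tilde W$. It stops if $\tilde\lambda\ge0$. Otherwise it picks one index $j$ minimizing $\tilde\lambda_j$ and starts a new call from $(\tilde\beta,\tilde\Lambda)$ with working set $\tilde{\mathcal A}\setminus\{j\}$.

## 3. Convergence of Block Coordinate Ascent with One-Step GR

### 3.1 *The Subroutine*

The conditions are labelled as in WYC. Conditions (C4) and (C5) are imposed on every call, as they must be for their Theorem 1 to apply to that call.

- **(C1)** The set $\mathcal S$ of feasible points at which $\ell$ is at least its value at the initial point of the algorithm is compact.
- **(C2′)** $\nabla_\Lambda\ell$ is continuous on $\Theta\times P$.
- **(C3)** For each $\Lambda\in P$, $\ell(\cdot,\Lambda)$ has exactly one maximizer over $\Theta$.
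- **(C4)** The eigenvalues of all $W_k$ lie in some interval $[L,U]\subset(0,\infty)$.
- **(C5)** The following problem has a discrete set of stationary points:

$$
\text{maximize }\ \ell(\beta,\Lambda)\quad\text{subject to }\ \beta\in\Theta,\ \Lambda\in P,\ A_{\tilde{\mathcal A}}\Lambda=b_{\tilde{\mathcal A}}. \tag{4}
$$

- **(C6)** The maximizer in (C3) is interior to $\Theta$.

Only (C2′) is not on their list. It is immediate from the analyticity assumed in their main theorem. It also follows from their condition (C2), concavity of $\ell(\beta,\cdot)$, understood on an open convex set containing $P$. Indeed, if $(\beta_n,\Lambda_n)\to(\beta,\Lambda)$, then for any $u$, small $t>0$ and large $n$,

$$
\nabla_\Lambda\ell(\beta_n,\Lambda_n)^Tu\ge\{\ell(\beta_n,\Lambda_n+tu)-\ell(\beta_n,\Lambda_n)\}/t .
$$

Letting $n\to\infty$ and then $t\downarrow0$, for both $u$ and $-u$, gives convergence of the gradients. Their condition (C7), continuity of $\nabla_\beta\ell$, is not needed.

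The set behind all three theorems is

$$
Z_{\mathcal A}=\{(\beta,\Lambda)\in\mathcal S:\ \beta\text{ maximizes }\ell(\cdot,\Lambda),\ \ A_{\mathcal A}\Lambda=b_{\mathcal A},\ \ \nabla_\Lambda\ell(\beta,\Lambda)\in V_{\mathcal A}\}.
$$

**LEMMA 1:** *Assume (C1), (C2′) and (C5), and that $\Theta$ is convex or (C6) holds. Then $Z_{\tilde{\mathcal A}}$ is a finite set of stationary points of (4).*

**THEOREM 1:** *Assume (C1), (C2′) and (C3)–(C5), and that $\Theta$ is convex or (C6) holds. Then in each call $d_k\to0$, and $(\beta_k,\Lambda_k)$ converges to a point of $Z_{\tilde{\mathcal A}}$, hence to a stationary point of (4).*

The proviso on $\Theta$ is implicit in the definition of stationarity used by WYC, and their Theorem 1 needs it too. For example, if $\Theta=\{|\beta|\ge1\}$ and $\ell=-(\beta-\tfrac12)^2-(\Lambda-1)^2$, even the global maximizer is not stationary in that sense. The proviso is automatic in the next two theorems, which assume (C6) as theirs do.

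**THEOREM 2:** *Assume (C1), (C2′) and (C3)–(C6). Then the output of each call satisfies*

$$
\nabla_\beta\ell(\tilde\beta,\tilde\Lambda)=0,\qquad\nabla_\Lambda\ell(\tilde\beta,\tilde\Lambda)+A^T\tilde\lambda=0,\qquad\tilde\lambda_i=0\quad(i\notin\tilde{\mathcal A}),
$$

*whatever the choice of $\tilde W$. Thus every KKT condition for (1) holds, except possibly $\tilde\lambda\ge0$.*

### 3.2 *The BCA1SG Algorithm*

Let $Z$ be the union of the sets $Z_{\tilde{\mathcal A}}$ over all calls in a run. There are at most $2^p$ different final sets, so $Z$ is finite by Lemma 1.

**THEOREM 3:** *Assume (C1), (C2′) and (C3)–(C6). Then BCA1SG stops after at most $2|Z|$ calls, at a point satisfying the KKT conditions for (1).*

These hypotheses follow from those of Theorem 3 of WYC, so their main theorem is a special case.

## 4. An Example and Two Extensions

### 4.1 *A call without ascent*

A constraint can become active only in the limit of a call, and so be missing from its final set. The next call may then fail to increase $\ell$. Take $\Theta=\mathbb R$, $P=\{(x,y):x,y\ge0\}$, $s_k=1$, $\xi=0.3$, and

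$$
\ell=-\beta^2-\tfrac12(x-1)^2-\tfrac12y^2,\qquad W_k=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$

All the assumptions of WYC hold. Start from $\beta=0$ and $\Lambda=(0,1)$ with working set $\{1\}$.

- The first call has $\Lambda_k=(0,2^{-k})$. It returns $\tilde\Lambda=(0,0)$ and $\tilde{\mathcal A}=\{1\}$, with $\tilde\lambda=(-1,0)$.
- The second call has $d_0=(2/3,-1/3)$, so $\alpha_0=0$. It returns the same point with $\tilde{\mathcal A}=\{1,2\}$.
- The third call releases the first constraint again and converges to the solution $\Lambda=(1,0)$.

Thus ascent in every outer iteration cannot be taken for granted. The proof of Theorem 3 shows that two consecutive calls cannot both fail to ascend.

### 4.2 *Likelihoods that vanish on the boundary*

The Poisson log-likelihood for panel count data equals $-\infty$ at $\Lambda=0$ whenever some count is positive. It is therefore not analytic on a neighborhood of the feasible set. Our proofs allow such values. It suffices that $\ell$ be finite and differentiable, with $\nabla_\Lambda\ell$ continuous, on a neighborhood of $\mathcal S$, and that (C3) and (C6) hold for those $\Lambda$ that occur in $\mathcal S$.

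Indeed, a trial point with value $-\infty$ fails (3). The mean value theorem is used only on segments that start in $\mathcal S$ and shrink to length zero. The property that $\beta$ maximizes $\ell(\cdot,\Lambda)$ still passes to limits in $\mathcal S$, because a better competitor $(\beta',\Lambda)$ would itself lie in $\mathcal S$, where $\ell$ is continuous.

### 4.3 *Line searches without a cap*

This subsection is not needed for Section 3. It shows that, under the concavity condition (C2) of WYC together with (C6), all three theorems hold for arbitrary finite $s_k\ge\underline s$. In particular, backtracking may start from $\alpha_k$ whenever $\alpha_k$ is finite. We use the notation of the Appendix, where $\bar s$ serves only to prove $\varepsilon_k\to0$.

Without the cap, (A2) still gives $\varepsilon_k\|d_k\|\to0$. Along a subsequence with $\|d_k\|$ bounded away from zero we would have $\varepsilon_k\to0$, contrary to the inequality in (A3). So $d_k\to0$, and the cluster points of $y_k$ lie in $Z_{\tilde{\mathcal A}}$ as before.

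Suppose $\varepsilon_k\not\to0$. Along a subsequence, $y_k\to(\beta,\Lambda)$ and $y_{k+1}\to(\beta',\Lambda')$ with $\Lambda'\ne\Lambda$. Since $\ell(y_k)\le\ell(\beta_{k+1},\Lambda_{k+1})\le\ell(y_{k+1})$ and $\ell(y_k)$ converges, we get $\ell(\beta,\Lambda)=\ell(\beta,\Lambda')=\ell(\beta',\Lambda')$. Hence $\beta'=\beta$ by (C3).

By concavity, $\Lambda$, $\Lambda'$ and every $\Lambda^t=(1-t)\Lambda+t\Lambda'$, $0<t<1$, maximize $\ell(\beta,\cdot)$ under the constraints of (4). The function

$$
\gamma\mapsto\ell(\gamma,\Lambda^t)-(1-t)\ell(\gamma,\Lambda)-t\,\ell(\gamma,\Lambda')
$$

is nonnegative on $\Theta$ and vanishes at the interior point $\beta$, so its gradient there is zero. As $\nabla_\beta\ell$ vanishes at $(\beta,\Lambda)$ and $(\beta,\Lambda')$, it vanishes at $(\beta,\Lambda^t)$. This yields a segment of stationary points of (4), contradicting (C5).

## 5. Discussion

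The assumption of isolated stationary points was introduced by WYC to make the subroutine converge. On a compact superlevel set it also makes the outer loop finite, with no information about the critical values of analytic functions.

Like the original theorem, Theorem 3 counts calls that are run to their limits. It does not bound the number of inner iterations or account for a positive stopping tolerance. Condition (C5) must still be checked in each model.

## Appendix: Proofs

By (2), $A_{\mathcal A}d=0$ and $\lambda_i=0$ for $i\notin\mathcal A$, so $\lambda^TAd=0$. Hence, under (C4),

$$
Wd=g+A^T\lambda,\qquad A^T\lambda\in V_{\mathcal A},\qquad g^Td=d^TWd\ge L\|d\|^2. \tag{A1}
$$

The line search therefore ends: its first trial passes (3) if $d_k=0$ or $\alpha_k=0$, and otherwise all small $t>0$ pass. By step 1 and (3),

$$
\ell(\beta_{k+1},\Lambda_{k+1})\ge\ell(\beta_{k+1},\Lambda_k)+\xi L\rho_k\|d_k\|^2\ge\ell(\beta_k,\Lambda_k)+\xi L\rho_k\|d_k\|^2. \tag{A2}
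$$

In particular, all iterates and their limits stay in $\mathcal S$.

*Proof of Lemma 1.* The three conditions defining $Z_{\tilde{\mathcal A}}$ are preserved under limits in $\mathcal S$, so $Z_{\tilde{\mathcal A}}$ is compact. Let $(\beta,\Lambda)$ belong to it, and let $(\beta',\Lambda')$ be feasible for (4). Then $\Lambda'-\Lambda$ is orthogonal to $V_{\tilde{\mathcal A}}$, so $\nabla_\Lambda\ell^T(\Lambda'-\Lambda)=0$. Also $\nabla_\beta\ell^T(\beta'-\beta)\le0$, because $\beta$ is a maximizer over a convex set or an interior maximizer. Thus $(\beta,\Lambda)$ is stationary. By (C5), $Z_{\tilde{\mathcal A}}$ is discrete as well as compact, hence finite. ∎

*Proof of Theorem 1.* Put $y_k=(\beta_{k+1},\Lambda_k)\in\mathcal S$ and $\varepsilon_k=\|\Lambda_{k+1}-\Lambda_k\|=\rho_k\|d_k\|$. Since $\ell$ is bounded on $\mathcal S$, (A2) gives $\rho_k\|d_k\|^2\to0$. As $\varepsilon_k^2\le\bar s\rho_k\|d_k\|^2$, we get $\varepsilon_k\to0$.

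Let $\omega(r)$ be the supremum of $\|\nabla_\Lambda\ell(\beta,\Lambda')-\nabla_\Lambda\ell(\beta,\Lambda)\|$ over $(\beta,\Lambda)\in\mathcal S$ and $\Lambda'\in P$ with $\|\Lambda'-\Lambda\|\le r$. By (C1) and (C2′), $\omega(r)\to0$ as $r\to0$.

Take $k$ so large that $\mathcal A_k=\tilde{\mathcal A}$. A step of length $\alpha_k$ would enlarge the working set, so either $\rho_k=s_k$ or the trial $\rho_k/\tau$ failed (3). In the second case the mean value theorem gives $\Lambda'\in P$ within $\varepsilon_k/\tau$ of $\Lambda_k$ such that $\nabla_\Lambda\ell(\beta_{k+1},\Lambda')^Td_k<\xi g_k^Td_k$. Then, by (A1),

$$
(1-\xi)L\|d_k\|^2\le(1-\xi)g_k^Td_k<\{g_k-\nabla_\Lambda\ell(\beta_{k+1},\Lambda')\}^Td_k\le\omega(\varepsilon_k/\tau)\|d_k\|.
$$

So in both cases

$$
\|d_k\|\le\max\left\{\frac{\varepsilon_k}{\underline s},\ \frac{\omega(\varepsilon_k/\tau)}{(1-\xi)L}\right\}\longrightarrow0. \tag{A3}
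$$

Now $\beta_{k+1}$ maximizes $\ell(\cdot,\Lambda_k)$, we have $A_{\tilde{\mathcal A}}\Lambda_k=b_{\tilde{\mathcal A}}$, and by (A1) $g_k$ is within $U\|d_k\|$ of $V_{\tilde{\mathcal A}}$. Hence every cluster point of $y_k$ lies in the finite set $Z_{\tilde{\mathcal A}}$.

By (C3), distinct points of $Z_{\tilde{\mathcal A}}$ have distinct $\Lambda$-components. Choose $\delta>0$ so that these are more than $3\delta$ apart. For large $k$, $\Lambda_k$ is within $\delta$ of one of them and $\varepsilon_k<\delta$, so it stays near the same one. Thus $y_k$ has only one cluster point in the compact set $\mathcal S$. It converges, and $(\beta_k,\Lambda_k)$ has the same limit. ∎

*Proof of Theorem 2.* The output lies in $Z_{\tilde{\mathcal A}}$. By (C6), $\nabla_\beta\ell=0$ there. Moreover $\nabla_\Lambda\ell=-A_{\tilde{\mathcal A}}^T\mu$ for some $\mu$, and substitution into (2) gives $\tilde\lambda=I_{\tilde{\mathcal A}}\mu$ for every $\tilde W$. This proves the displayed identities. Complementary slackness follows from $A_{\tilde{\mathcal A}}\tilde\Lambda=b_{\tilde{\mathcal A}}$. ∎

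*Proof of Theorem 3.* Say that a call is *complete* if $\tilde{\mathcal A}=\operatorname{act}(\tilde\Lambda)$.

*A call that does not increase $\ell$ is complete.* By (A2) it never moves $\Lambda$, so step 4 returns $\operatorname{act}(\tilde\Lambda)$.

*A call that follows a complete call increases $\ell$.* It starts at $(\tilde\beta,\tilde\Lambda)$ with working set $\operatorname{act}(\tilde\Lambda)\setminus\{j\}$, where $\tilde\lambda_j<0$. By (C3) we have $\beta_1=\tilde\beta$, so $g_0=-A^T\tilde\lambda$ by Theorem 2. Then (A1) gives $W_0d_0=A^T(\lambda-\tilde\lambda)$ with $\lambda_j=0\ne\tilde\lambda_j$. The rows of $A$ are independent, so $d_0\ne0$. Since $a_i^Td_0=0$ for every active $i\ne j$,

$$
0<g_0^Td_0=-\tilde\lambda_j\,a_j^Td_0,
$$

whence $a_j^Td_0>0$. No active constraint blocks $d_0$, so $\alpha_0>0$ and $\rho_0>0$. By (A2), $\ell$ increases.

Let $v_K$ be the value of $\ell$ at the output of call $K$. The two statements give $v_{K+2}>v_K$ whenever call $K+2$ is made. All outputs lie in $Z$, so $v_1<v_3<v_5<\cdots$ has at most $|Z|$ terms, and there are at most $2|Z|$ calls. The last call has $\tilde\lambda\ge0$, and Theorem 2 supplies the other KKT conditions. ∎
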